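# Inherent Ambiguity of Real-Time Automata with Closed or Open Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every real-time automaton can be determinized, but the result generally mixes strict and non-strict inequalities. We ask how much nondeterminism must remain if all guards have to be closed, or all open. The canonical residual automaton meets either requirement whenever any equivalent automaton does. The least attainable number of accepting runs can be any positive constant, polynomial of any degree, or exponential. Whether one run suffices is decidable. Our main result is that, even over a single action, no algorithm distinguishes languages for which linearly many runs suffice from languages that need exponentially many. Consequently, among automata with closed guards (or with open guards), no computable function bounds the cost of passing from the canonical residual automaton to a polynomially ambiguous one, when one exists.

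## 1 Model learning and real-time automata

In Angluin's framework [3], a learner identifies a language by putting membership and equivalence queries to a minimally adequate teacher (MAT). The framework has been extended to deterministic [1], nondeterministic [2] and alternating [13] real-time automata.

**Definition (Real-time automata [7]).** A nondeterministic real-time automaton (NRTA) $\mathcal A=(Q,\Sigma,\Delta,Q_0,F)$ has finitely many locations, actions and transitions $(q,a,I,q')$. The *guard* $I\subseteq\mathbb R_{\ge0}$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The transition reads the timed action $(a,t)$ if $t\in I$. The timed words leading from $Q_0$ to $F$ form the *real-time language* $\mathcal L(\mathcal A)$.

- A **run** is a sequence of locations. We always merge intersecting guards that have the same source, action and target, so a run on a given word determines its transitions.
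- The **ambiguity** $\mathrm{amb}_{\mathcal A}(k)$ is the largest number of accepting runs on a word of length at most $k$. If it never exceeds 1, then $\mathcal A$ is *unambiguous*.
- $\mathcal A$ is **closed** (**open**) if all its guards are closed (open) in $\mathbb R_{\ge0}$. Thus $[0,c)$ is open, $[c,\infty)$ is closed, and $[0,\infty)$ is both.
- The **slice** of a language at $w\in\Sigma^k$ is the set of delay vectors accepted with the actions $w$. A language is closed (open) if all its slices are.

For example, consider the language "some delay is at least 1". A deterministic automaton waits in its initial location on $[0,1)$ and leaves it on $[1,\infty)$. Closing the first guard preserves the language, but gives $(a,1)^k$ exactly $k$ accepting runs. We will see that no closed NRTA has smaller ambiguity.

## 2 Motivation and basic ideas

An, Zhan, Zhan and Zhang [2] turn to nondeterminism for succinctness. Building on residual automata [6], they learn the canonical residual real-time automaton (CRRTA), whose locations are the prime residuals of the target.

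Nondeterminism has a second use. A nontrivial partition of the time axis, such as the output $[0,2),[2,5),[5,\infty)$ of their partition function, can be neither all closed nor all open. Overlapping guards can be. Closed guards are the usual hypothesis for digitization [11], and open guards make each run tolerate small timing errors [9].

> **How much nondeterminism does a real-time language need if its guards must be closed, or open?**

We obtain the following answers for both kinds of guards.

- The CRRTA of a closed (open) language is closed (open). The least ambiguity attainable with such guards ranges over an infinite hierarchy, whose lowest level is decidable (Section 3).
- Linear and exponential inherent ambiguity are recursively inseparable, even over one action (Sections 4 and 5).
- The CRRTA is therefore non-recursively more succinct than polynomially ambiguous automata with the same kind of guards (Section 6).

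**Basic idea.** The delay vectors read along a path form a box. Unless the ambiguity is exponential, two cycles at a useful location cannot have intersecting boxes. So two touching boxes that are both read on such cycles must lie in one larger box, which may touch further boxes in turn. We design a regular family of boxes in which this cascade compares two words letter by letter.

**Earlier work.** The ambiguity class of a *given* finite automaton is decidable [17]. Without time, ambiguity can always be removed at exponential cost, and this cost can be necessary even to reach polynomial ambiguity [15]. Closed and open NRTAs can be viewed as monotone automata over an ordered alphabet in the sense of Kuperberg [14].

For general timed automata, undecidability of determinizability and related problems is derived from undecidability of universality [8], and universality remains undecidable with closed guards [16]. That route is unavailable here, because universality and equivalence of NRTAs are decidable. The closest result in spirit is the undecidability of regular $k$-colourability of automatic graphs [5], where regular and unrestricted solutions also differ.

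The merging cascade resembles the rectangle process of bootstrap percolation [4]. The passage from undecidability to non-recursive succinctness follows Hartmanis [10].

## 3 Closed and open real-time automata

We use four tools.

- **Regions.** An NRTA with constants at most $\kappa$ is a finite automaton whose letters are pairs of an action and one of the regions $\{0\},(0,1),\dots,\{\kappa\},(\kappa,\infty)$. Hence complements and CRRTAs are computable, and equivalence is decidable.
- **Growth.** The ambiguity of a finite automaton is either polynomially bounded or $2^{\Omega(k)}$. One can decide which case holds, and also whether the automaton is unambiguous [17]. Through regions, this applies to NRTAs.
- **Boxes.** A word $(a_1,I_1)\cdots(a_k,I_k)$ with nonempty intervals denotes the box $I_1\times\dots\times I_k$ in the slice $a_1\cdots a_k$. A family of boxes is *regular* if it is a regular language over finitely many such letters. A DFA for the family, read as an NRTA, recognizes the union of the boxes. It has at most one accepting run on $\omega$ for each box containing $\omega$.
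- **Pull-backs.** Let $\varphi$ be a partial map on timed actions. The pull-back of $\mathcal A$ moves on $\sigma$ as $\mathcal A$ moves on $\varphi(\sigma)$. It recognizes $\varphi^{-1}\mathcal L(\mathcal A)$, with the same locations and no larger ambiguity.

In particular, suppose $\mathcal L$ has an NRTA with constants at most $\kappa$. Then $\mathcal L$ is invariant under *clipping*, the map $(a,t)\mapsto(a,\min(t,\kappa+1))$. Pulling back along it turns any closed (open) NRTA for $\mathcal L$ into one with constants at most $\kappa+1$.

The CRRTA moves from a prime residual $X$ to a prime residual $Y$ on $(a,t)$ exactly when $(a,t)Y\subseteq X$. We take its guards to be the maximal intervals of such $t$.

**Theorem 1 (Canonical automaton).** *For a real-time language $\mathcal L$, the following are equivalent: $\mathcal L$ is closed; some closed NRTA recognizes $\mathcal L$; the CRRTA of $\mathcal L$ is closed. The same holds for "open".*

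*Proof.* Each slice of the language of a closed NRTA is a finite union of closed boxes. Conversely, let $\mathcal L$ be closed and let $X=u^{-1}\mathcal L$. For $\omega\in Y$, the set $\{t\mid u(a,t)\omega\in\mathcal L\}$ is closed and is a union of regions. There are only finitely many such sets. Their intersection over $\omega\in Y$ is closed, and so are its maximal intervals. All unions and intersections used are finite, so the open case is identical. ∎

The next lemma lets us build all examples with closed guards and as many actions as we like.

**Lemma 2 (Recoding).** *From an NRTA for a closed language $\mathcal L$ one can compute NRTAs for a closed language $\mathcal L'$ and an open language $\mathcal L''$, both over one action, with the following property. Closed NRTAs for $\mathcal L$, closed NRTAs for $\mathcal L'$ and open NRTAs for $\mathcal L''$ can be converted into one another without adding locations or increasing the ambiguity.*

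*Proof.* Let $\Sigma=\{a_1,a_2,\dots\}$, let $\kappa$ bound the constants, and let $D=\kappa+2$. Define
$$\pi(a,iD+t)=(a_i,t)\quad(0\le t\le\kappa+1),\qquad \iota(a_i,t)=(a,\,iD+\min(t,\kappa+1)).$$
Pull-backs along both maps preserve closed guards. Put $\mathcal L'=\pi^{-1}\mathcal L$. Since $\pi\iota$ is clipping, $\iota^{-1}\mathcal L'=\mathcal L$.

Next we shift by one region. Let $\psi(0)=0$, and for $i\in\mathbb N$ and $i<t<i+1$ let
$$\psi(t)=i,\qquad \psi(i+1)=i+\tfrac12,\qquad \chi(i)=i+\tfrac12,\qquad \chi(t)=i+1.$$
Then $\psi^{-1}[b,c]$ is $(b,c+1)$, or $[0,c+1)$ if $b=0$. Also $\chi^{-1}(b,c)=[b,c-1]$ and $\chi^{-1}[0,c)=[0,c-1]$. Unbounded guards behave in the same way. So pulling back along $\psi$ turns closed guards into open ones, and pulling back along $\chi$ does the reverse. Put $\mathcal L''=\psi^{-1}\mathcal L'$. Since $\psi\chi$ preserves regions, $\chi^{-1}\mathcal L''=\mathcal L'$. ∎

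**Theorem 3 (Hierarchy).** *Let $j\ge1$. For each of the functions $j$, $\binom kj$ and $2^{\lfloor k/2\rfloor}$, there is a closed real-time language over one action whose closed NRTAs have exactly that least ambiguity, for all $k\ge j$. The same holds for "open".*

*Proof.* Call a delay *long* if it is at least 1. Take, respectively:

- the words of length $j$ with a long delay;
- the words with at least $j$ long delays;
- the words of even length with a long delay in each pair of positions $\{2i-1,2i\}$.

At a fixed length, membership depends monotonically on the set of long positions. The three functions count the minimal accepted sets $S$, maximized over lengths at most $k$. The boxes with side $[1,\infty)$ on $S$ and $[0,\infty)$ elsewhere form a regular family. This gives the upper bound.

For the lower bound, let $\omega_S$ have delay $1$ on $S$ and $\frac12$ elsewhere. A closed guard containing $\frac12$ contains $1$, so an accepting path for $\omega_S$ also accepts $(1,\dots,1)$. No path accepts both $\omega_S$ and $\omega_{S'}$ for distinct minimal sets, since it would then accept $\omega_{S\cap S'}$. Lemma 2 gives the open case. ∎

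**Theorem 4 (Unambiguity).** *It is decidable whether a given closed (open) NRTA has an unambiguous closed (open) equivalent.*

*Proof.* Let $\mathcal L$ be its language and $\kappa$ its largest constant. Consider boxes whose sides are closed (open) guards with constants at most $\kappa+1$. Those meeting the complement of $\mathcal L$ form an effectively regular family. Hence so do those contained in $\mathcal L$. Inclusion of boxes is checked letter by letter, so the maximal ones among the latter also form an effectively regular family. They cover $\mathcal L$. Let $\mathcal M$ be the resulting NRTA.

Suppose an unambiguous equivalent exists, and clip it. Its accepting paths partition each slice into finitely many closed (open) boxes. Every box inside $\mathcal L$ is connected, so it lies in one part. The parts are therefore exactly the maximal boxes, and $\mathcal M$ is unambiguous. Thus it suffices to test $\mathcal M$. ∎

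## 4 Comparing words by merging boxes

### Instances

We use the following form of Post's correspondence problem.

- An **instance** $P$ is a list of tiles $(g_1,h_1),\dots,(g_r,h_r)$, where $r\ge2$ and all $g_i,h_i$ are nonempty words over $\{1,\dots,m\}$. Both $g_r$ and $h_r$ end with a marker letter that occurs nowhere else.
- A **candidate** is a sequence $x\in1\{2,\dots,r-1\}^*r$. Concatenating its tiles gives words $g(x)$ and $h(x)$. Let $\lambda(x)$ be the length of their longest common prefix. If $g(x)\ne h(x)$, the marker ensures that both words are longer than $\lambda(x)$.
- $P$ is **solvable** if $g(x)=h(x)$ for some candidate. It is **shallow** if it is unsolvable and $\lambda$ is bounded.

**Lemma 5 (Instances from machines).** *From a deterministic Turing machine $T$ one can compute an instance that is solvable if and only if $T$ accepts the empty input, and is shallow if $T$ halts on that input without accepting.*

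*Proof.* Use the standard reduction to the modified correspondence problem [12, §8.5], with one accepting state. Tile 1 is the starting pair. Tile $r$ is the closing pair, with the marker appended to both words. The instance is solvable exactly when $T$ accepts.

Call a prefix of a candidate a *partial solution* if one of its two words is a prefix of the other. In this reduction, the longer word of a partial solution lists successive configurations of $T$, followed by at most one incomplete configuration. If $T$ halts without accepting, partial solutions therefore have bounded length. Every candidate then shows a mismatch within a bounded number of tiles. ∎

### Walks and cells

Let $p=2m+1$. For $s=s_1\cdots s_\ell$ over $\{1,\dots,m\}$, an **$s$-walk** is a sequence $c=(c_0,\dots,c_\ell)$ in $\mathbb Z_p$ with $c_{j-1}=c_j\pm s_j$. Since $p$ is odd, we have:

> $(*)$ For $\beta\in\mathbb Z_p$ and $1\le b\le m$, the set $\{\beta-b,\beta+b\}$ has two elements and determines both $\beta$ and $b$.

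Step $j$ of a walk is encoded on $p^2$ coordinates $(j,\alpha,\beta)$, where $\alpha,\beta\in\mathbb Z_p$. Each coordinate receives a sign and an interval.

| Condition | Sign | Interval |
|---|---|---|
| $c_j=\beta$ and $c_{j-1}=\alpha$ | $-$ | $J_-=[0,3]$ |
| $c_j=\beta$ and $c_{j-1}\ne\alpha$ | $0$ | $J_0=[3,6]$ |
| $c_j\ne\beta$ | $+$ | $J_+=[6,\infty)$ |

Let $C(c)$ be the product of these intervals. Each step has exactly one sign $-$, whose position reveals $(c_{j-1},c_j)$.

For example, take $p=3$ and $s=1$. The boxes of the walks $(0,1)$ and $(2,1)$ touch: both contain the point that is 3 where $\beta=1$ and 6 elsewhere. Both are disjoint from the box of $(1,0)$.

Now fix a candidate $x$.

- A **pair** $(c,d)$ consists of a $g(x)$-walk $c$ and an $h(x)$-walk $d$ with $c_0=d_0$.
- Its **cell** is the closed box $C(c)\times C(d)$.
- The **trap** is the box on the same coordinates with every side equal to $J_+$.

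The two walks are linked only at index 0. Nevertheless, merging cells compares $g(x)$ and $h(x)$ along their whole length.

**Lemma 6 (Equal words).** *Suppose $g(x)=h(x)$. Let $\mathcal B$ be a family of pairwise disjoint boxes such that every cell lies in a member of $\mathcal B$. Then some member contains the trap.*

*Proof.* Let $s=g(x)$ and $\ell=|s|$. We use only the pairs $(c,c)$. Let $Z_i(c)$ be the set of $s$-walks that agree with $c$ at indices $i,\dots,\ell$. Define a point $y_i(c)$ by
$$y_i(c)_{(j,\alpha,\beta)}=\begin{cases}3&\text{if } j>i\text{ and }c_j=\beta,\\ 6&\text{otherwise.}\end{cases}$$
This point depends only on $c_{i+1},\dots,c_\ell$.

*Claim: any box containing $C(c')\times C(c')$ for all $c'\in Z_i(c)$ contains $(y_i(c),y_i(c))$.*

It suffices to check each coordinate separately. If $j>i$, the value lies in the corresponding side of $C(c)$. If $j\le i$, keep $c_j,\dots,c_\ell$, choose a predecessor of $c_j$ other than $\alpha$, and continue backwards arbitrarily. This walk belongs to $Z_i(c)$. Its side at $(j,\alpha,\beta)$ is $J_0$ or $J_+$, and both contain 6. This proves the claim.

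We now show by induction on $i$ that the cells from each $Z_i(c)$ lie in a single member of $\mathcal B$. For $i=0$ there is only one cell. For $i<\ell$, the set $Z_{i+1}(c)$ is the union of two sets $Z_i(c')$ and $Z_i(c'')$ with $y_i(c')=y_i(c'')$. By the claim, their members of $\mathcal B$ intersect, so they coincide.

Finally, $y_\ell(c)=(6,\dots,6)$ for every $c$. Hence one member contains all cells $C(c)\times C(c)$. Each coordinate has sign $+$ for some walk, so every side of this member contains $J_+$. ∎

Now suppose $g(x)\ne h(x)$. The **level** of a pair $(c,d)$ is the largest $i\le\lambda(x)$ with $c_i=d_i$. Let $H_i(c)$ be the box whose side at $(j,\alpha,\beta)$ is

- the side of $C(c)$, if $j>i$;
- $J_+$, if $j=i$ and $\beta\ne c_i$;
- $[0,\infty)$, otherwise.

This box contains $C(c)$ and depends only on $i$ and $c_i,c_{i+1},\dots$. For a pair of level $i$, put $B(c,d)=H_i(c)\times H_i(d)$.

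**Lemma 7 (Different words).** *Suppose $g(x)\ne h(x)$. The boxes $B(c,d)$ cover all cells and avoid the trap. Any two of them are equal or disjoint.*

*Proof.* Each cell lies in its own box. A pair of level $i\le\lambda(x)$ has a step $i+1$ in both walks. So its box has a side $J_-$ and avoids the trap.

Suppose $B(c,d)$ meets $B(c',d')$, and let their levels be $i\le i'$. Consider a step $j$ with $j>i$ and $j\ge i'$. At the coordinate $(j,c_{j-1},c_j)$, the box $H_i(c)$ has side $J_-$. If $c'_j\ne c_j$, the box $H_{i'}(c')$ has side $J_+$ there, which is impossible. The same reasoning applies to $d$ and $d'$. Thus
$$c_j=c'_j\quad\text{and}\quad d_j=d'_j\qquad\text{for all steps } j>i \text{ with } j\ge i'.$$

If $i<i'$, this gives $c_{i'}=c'_{i'}=d'_{i'}=d_{i'}$, contradicting the maximality of $i$. Hence $i=i'$.

Suppose $c_i\ne c'_i$. Then $\{c_i,c'_i\}=\{d_i,d'_i\}$ is the set of both predecessors of $c_{i+1}$, and also the set of both predecessors of $d_{i+1}$. By $(*)$, we get $c_{i+1}=d_{i+1}$, and $g(x)$ and $h(x)$ agree at position $i+1$. Then $i+1\le\lambda(x)$, again contradicting maximality.

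So the two pairs agree from index $i$ on, and their boxes are equal. ∎

## 5 From instances to real-time languages

We turn the coordinates of Section 4 into delays, using one action $a_i$ for each tile.

- The **segment** of tile $i$ is the action word $a_i^{\,p^2(|g_i|+|h_i|)}$. Its positions carry, in a fixed order, the coordinates of the steps that the tile adds to the two walks.
- For a candidate $x$, let $w_x$ be the concatenation of its segments. Let $W$ be the regular set of all words $w_x$. A word of $W^*$ splits uniquely into **blocks** $w_x$, and these split uniquely into segments.
- A delay has sign $-$, $0$ or $+$ if it lies in $[0,3)$, $(3,6)$ or $(6,\infty)$, respectively. The delays 3 and 6 have no sign.
- A timed block is a **cell block** if its signs are those of a pair. It is a **trap block** if all its signs are $+$.
- A timed word is **legal** if it is a concatenation of cell blocks and trap blocks.

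**Definition (Language of an instance).** $\mathcal L_P$ consists of all timed words except the legal words that contain a trap block.

Legality is a local property. Call two consecutive segments of a block a *window*. Call a sign pattern on a window *allowed* if it occurs on those two tiles in some cell block or trap block. Then a word with actions in $W^*$ is legal exactly when every window carries an allowed pattern.

Indeed, in an allowed window either all signs are $+$, or both segments display their walk steps, with matching values at the boundary. Consecutive windows share a segment, so these pieces fit together along the block. The condition $c_0=d_0$ is checked in the segment of tile 1.

The excluded words therefore form an open real-time language. So $\mathcal L_P$ is a closed real-time language, and an NRTA for it is computable from $P$.

**Lemma 8 (Upper bound).** *If $P$ is unsolvable, then $\mathcal L_P$ is the union of a family of closed boxes, with endpoints in $\{0,3,6,\infty\}$, such that each word of length $k\geq 1$ lies in $O(k)$ boxes. If $P$ is shallow, then $\mathcal L_P$ has a closed NRTA of ambiguity $O(k)$.*

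*Proof.* We first cover the illegal words. For each action word outside $W^*$, take the box with all sides $[0,\infty)$.

For each of the finitely many types of window, consider the delay vectors without an allowed pattern. They form the complement of a finite union of open boxes, and hence a finite union of closed boxes. Fix such a union. For each word of $W^*$ and each of its windows, take these boxes on that window, with $[0,\infty)$ at all other positions.

The family obtained so far is regular, and its union is the set of illegal words. A word of length $k$ has at most $k$ windows, so it lies in $O(k)$ members.

Now add all concatenations of the boxes $B(c,d)$, over all candidates. By Lemma 7, these concatenations are pairwise disjoint. They contain every concatenation of cell blocks, and no word with a trap block. The union of the two families is therefore $\mathcal L_P$, which proves the first claim.

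Suppose also that $\lambda\le N$. Tiles are nonempty on both sides, so the level of a pair is determined by its first $N+1$ segments. Beyond those segments, $B(c,d)$ has the same sides as the cell. A finite automaton can choose the first $N+1$ segments (or a shorter complete block) from a finite list. It can then generate the remaining segments one at a time, remembering only the latest values of the two walks. Hence the second family is regular too, and the combined family yields the required NRTA. ∎

**Lemma 9 (Lower bound).** *If $P$ is solvable, every closed NRTA for $\mathcal L_P$ has ambiguity $2^{\Omega(k)}$.*

*Proof.* Fix $x$ with $g(x)=h(x)$, and a closed NRTA $\mathcal A$ for $\mathcal L_P$. Let $Z$ be the set of cell blocks with actions $w_x$. Then $Z^+\subseteq\mathcal L_P$.

*Step 1: read all of $Z$ on cycles at one location.* Let $R(\omega)\subseteq Q\times Q$ be the reachability relation of a timed word $\omega$. The relations $R(\omega)$ with $\omega\in Z^+$ form a finite semigroup $S$. Choose an idempotent $e$ in its minimal ideal. By the standard structure theory of finite semigroups, $eSe$ is a group with identity $e$. Let $\nu$ be its order, and choose $E\in Z^+$ with $R(E)=e$.

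An accepting run on $E^{|Q|+2}$ visits some location $q$ at two inner boundaries between copies of $E$. Since $e$ is idempotent, $E$ leads from $Q_0$ to $q$, from $q$ to $q$, and from $q$ to $F$.

For any timed word $z$ with actions $w_x$, put
$$\Phi(z)=(EzE)^\nu .$$
If $z\in Z$, then $R(\Phi(z))=(eR(z)e)^\nu=e$. So $\Phi(z)$ labels a cycle at $q$.

*Step 2: pass to boxes.* All words $\Phi(z)$ have the same action word. For each of the finitely many paths $\gamma$ from $q$ to $q$ with that action word, let
$$B_\gamma=\{z\mid \Phi(z)\text{ satisfies the guards of }\gamma\}.$$
If nonempty, $B_\gamma$ is an intersection of $\nu$ closed boxes, one for each occurrence of $z$. It is therefore a closed box. By Step 1, these boxes cover $Z$.

*Step 3: two of the boxes intersect.* Suppose they are pairwise disjoint. The delay vectors with the signs of a given pair form a connected subset of $Z$. A connected set covered by finitely many disjoint closed sets lies in one of them. So this subset lies in one $B_\gamma$, and so does its closure, which is the cell of the pair.

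By Lemma 6, some $B_\gamma$ contains the trap block $z=(7,\dots,7)$. Then $\mathcal A$ accepts $E\,\Phi(z)\,E$. But this word is legal and contains a trap block, a contradiction.

Hence some $\Phi(z)$ has two distinct runs from $q$ to $q$. The word $E\,\Phi(z)^n E$ then has at least $2^n$ accepting runs. ∎

This proof does not use integrality of the endpoints. The lower bound for $\mathcal L_P$ thus holds even for closed guards with arbitrary real endpoints.

**Theorem 10 (Inseparability).** *No algorithm, given the CRRTA of a closed real-time language $\mathcal L$ over one action, distinguishes the following cases, even under the promise that one of them holds:*

1. *some closed NRTA for $\mathcal L$ has ambiguity $O(k)$;*
2. *every closed NRTA for $\mathcal L$ has ambiguity $2^{\Omega(k)}$.*

*The same holds with "open" in place of "closed".*

*Proof.* Given a machine $T$, construct $P$ by Lemma 5, recode $\mathcal L_P$ by Lemma 2, and compute the CRRTA. If $T$ halts without accepting, Lemma 8 gives case 1. If $T$ accepts, Lemma 9 gives case 2. These two sets of machines are recursively inseparable, which rules out an algorithm that halts on every input.

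An algorithm that is only required to halt under the promise can be made to halt on all these inputs, as follows. Run it in parallel with a simulation of $T$, and let $T$ be the machine, provided by the recursion theorem, that runs the algorithm on the language built from its own code, accepts on answer 1, and rejects on answer 2. Any answer is then wrong. Hence the algorithm cannot halt on this input. This last argument does not show that the input satisfies the promise, so it does not exclude algorithms that may diverge outside the promise. **The theorem is therefore proved, and is to be read, for algorithms that halt on every input and may answer arbitrarily outside the promise.** This is recursive inseparability in its usual sense, and it is the meaning intended in the abstract and used below. ∎

In particular, it is undecidable whether a closed (open) NRTA has a closed (open) equivalent of polynomial ambiguity, or of ambiguity $O(k^j)$ for any fixed $j\ge1$.

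## 6 Succinctness and learning

By Theorem 1, the CRRTA always has guards of the required kind. Replacing it by a polynomially ambiguous automaton of that kind can be possible and yet have no computable cost bound.

**Theorem 11 (Non-recursive succinctness).** *For every total computable function $f$ there is a closed real-time language $\mathcal L$ over one action, whose CRRTA has description length $n$, such that*

- *$\mathcal L$ has a closed NRTA of ambiguity $O(k)$, but*
- *every closed NRTA for $\mathcal L$ with at most $f(n)$ locations has exponential ambiguity.*

*The same holds for "open".*

*Proof.* Suppose the statement fails for some $f$. Given a CRRTA of description length $n$ and largest constant $\kappa$, enumerate the finitely many closed NRTAs with at most $f(n)$ locations and constants at most $\kappa+1$. Test each for equivalence and for polynomial ambiguity. This procedure always halts. In case 1 of Theorem 10, some automaton passes both tests, by the supposition and clipping. In case 2, none does. This contradicts Theorem 10. The open case is identical. ∎

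**Corollary 12 (Learning).** *No MAT learner halts on every closed real-time language over one action and returns a closed NRTA for it that is polynomially ambiguous whenever a closed NRTA of ambiguity $O(k)$ exists. This holds with no bound on time or queries, and also for "open".*

*Proof.* Both kinds of query can be answered effectively from the CRRTA. Simulating the learner and testing its output for polynomial ambiguity would always halt, and would separate the two cases of Theorem 10. ∎

In Theorem 3, the ambiguity was forced by the shape of individual slices. In general, the shape of the slices does not account for it.

**Corollary 13 (Finite memory).** *There is a closed real-time language such that every slice of length $k\geq1$ is a finite union of closed boxes, with each point in $O(k)$ of them, but every closed NRTA for the language has exponential ambiguity.*

*Proof.* By Lemma 8, the slices of $\mathcal L_P$ have such covers whenever $P$ is unsolvable. Suppose the corollary is false. Together with Lemmas 5 and 9, this shows that $T$ fails to accept the empty input exactly when $\mathcal L_P$ has a polynomially ambiguous closed NRTA. The latter property is semidecidable, by enumerating automata. The former is not. ∎

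The construction uses linear ambiguity to accept the illegal words, so it does not address the levels between Theorems 4 and 10. We leave open whether the existence of a boundedly ambiguous closed or open equivalent is decidable.
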